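# Time-Constrained Restless Bandits: A Short Proof of the Index Formula for Perishable Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the Knapsack Problem for Perishable Items (KPPI) of Jacko and Niño-Mora, we give a short proof of their theorem that a perishable item is indexable, with a closed-form marginal productivity index. The advantage of selecting the item obeys a scalar recursion, and replacing this recursion by a linear one changes the sign of no term. Indexability and the index then follow together from one geometric sum. The proof covers every real replacement cost and all parameters of the original model for which the formula is defined, including the undiscounted case. The one case in which the formula reads 0/0 is solved separately.

## 1 Introduction

### 1.1 Motivating Problem: When to Promote

A shop holds one unit of a product and suffers a loss if the unit is unsold on its expiry date. Paying a fee in any period raises the chance of a sale in that period. The question is whether each remaining lifetime has a critical fee, below which promotion pays and above which it does not, and what that fee is.

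### 1.2 The Model and Knapsack Problem Literature

Jacko and Niño-Mora [5] introduced the KPPI, in which many such items compete for limited space. Their heuristic solves a 0-1 knapsack problem whose item values are the critical fees. It rests on their Proposition 2.2, which states that these fees exist and gives their formula. The proof is omitted in [5], where it is said to follow by emulating an adaptive-greedy algorithm. The problem is developed further in [6] and [4], and is extended to inventories in [3].

The model, the formula and its corollaries all come from [5]. Only the proof is offered as a contribution here.

### 1.3 Bandit Problem Literature

The existence of critical fees is the *indexability* property of Whittle [12]. The survey [9, Section 5] describes two standard ways to establish it. The first proves that threshold policies are optimal, finds the best threshold as a function of the fee, shows that this function is monotone, and inverts it. The second, invoked in [5], uses partial conservation laws [7]. One posits a family of policies, proves that their marginal work is positive, checks that the adaptive-greedy algorithm has monotone output, and applies a general theorem.

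The proof below draws on two older ideas. One is to study the difference between the values of the two actions. This is done, for example, by Nakhleh et al. [10] for the deadline model of Yu, Xu and Tong [13], and Niño-Mora's verification theorem [8] ends by identifying the sign of that difference. The other is to exploit a region that is never left once entered, as in the *monotone case* of optimal stopping [1] and the deteriorating case of Gittins [2].

### 1.4 Paper Overview

Section 2 recalls the model and proves the theorem. The proof has three steps: (1) rewrite the optimality equation as a recursion for the advantage of selecting, (2) observe that a linear recursion produces the same signs, and (3) solve the linear recursion. Section 3 gives an example.

The only tool is backward induction. There is no family of threshold policies to evaluate, no algorithm to emulate and no indexability criterion to invoke. Nor is any monotonicity of the value function, the threshold or the index needed beforehand. This comparison is with the two methods of Section 1.3. The full texts of [3, 4, 6] were not available for a line-by-line comparison.

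## 2 Knapsack Problem for Perishable Items

Item $i$ has volume $w_i$, deadline $T_i\ge 1$ and perishing cost $c_i>0$. In each period, items of total volume at most $W$ are *selected* and the others are *rested*. Independently of the other items, item $i$ survives the period with probability $p_i$ if selected and $q_i$ if rested, where $0\le p_i<q_i\le 1$. Otherwise it disappears. The cost $c_i$ is paid at time $T_i$ if the item has survived until then. The goal is to minimize the expected cost, discounted by a factor $0<\beta\le 1$ per period. Statements are numbered as in [5].

### 2.1 Restless Bandit Formulation

An item is in the controllable state $-t$, for $1\le t\le T_i$, if it is present with $t$ periods to go. Survival takes it to state $-(t-1)$, and disappearance takes it to a costless absorbing state. In state $0$ the perishing cost is paid and the item is absorbed.

The heuristic of [5] takes $v_i$ to be the index of item $i$ in state $-T_i$, given in Section 2.2, and solves

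$$
\max\Big\{\sum_i v_ix_i \;:\; \sum_i w_ix_i\le W,\ \ x_i\in\{0,1\}\Big\}. \tag{KP}
$$

**Proposition 2.1 (Reduction of KPPI to KP).** *When all deadlines equal 1, every maximizer of (KP) solves the KPPI.*

*Proof.* By formula (1) below, $v_i=c_i\beta(q_i-p_i)$. The selection $x$ therefore has expected cost $\sum_i c_i\beta q_i-\sum_i v_ix_i$. ∎

### 2.2 Calculation of Marginal Productivity Index

Fix one item and omit its subscript. In place of the capacity constraint, a replacement cost $\nu\in\mathbb R$ is charged for each period of selection. Write

$$a=\beta p,\qquad b=\beta q,\qquad\text{so that}\quad 0\le a<b\le 1 .$$

Let $V_t$ be the least expected discounted cost from state $-t$, over all policies. Backward induction [11, Chapter 4] gives

$$
V_0=c,\qquad V_t=\min\{\,bV_{t-1},\ \nu+aV_{t-1}\,\}. \tag{DP}
$$

The first term corresponds to resting and the second to selecting. An action is optimal exactly when its term attains the minimum.

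The item is *indexable*, with marginal productivity index (MPI) $\nu^*_{-t}$, if for every real $\nu$ and every controllable state $-t$,

- selecting is optimal if and only if $\nu\le\nu^*_{-t}$, and
- resting is optimal if and only if $\nu\ge\nu^*_{-t}$.

In particular, the set of controllable states where resting is optimal then grows from none to all of them as $\nu$ increases, which is Whittle's condition. We use the convention $0^0=1$.

**Proposition 2.2 (Jacko and Niño-Mora).** *Suppose that $p>0$ or $\beta q<1$. Then the item is indexable, and its MPI in state $-t$ is*

$$
\nu^*_{-t}=\frac{c\beta(q-p)(\beta p)^{t-1}}{1-\beta(q-p)\dfrac{1-(\beta p)^{t-1}}{1-\beta p}}. \tag{1}
$$

The hypothesis excludes only $p=0$, $\beta=q=1$, where (1) reads $0/0$ for $t\ge2$. Remark 2.6 settles that case. In the following consequences, the parameters not mentioned are held fixed.

**Corollary 2.3.** *If $p>0$, the MPI is strictly increasing in $q$.*

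**Corollary 2.4.** *If $p>0$, the MPI equals $c$ times a positive factor independent of $c$.*

**Corollary 2.5.** *If $p>0$, the MPI is nonincreasing in the time to go $t$, and it is strictly decreasing when $\beta q<1$.*

**Proof of Proposition 2.2.** Let $D_t=(b-a)V_{t-1}-\nu$ be the advantage of selecting in state $-t$. By (DP), selecting is optimal if and only if $D_t\ge0$, and resting is optimal if and only if $D_t\le 0$. Multiply (DP) by $b-a$, substitute $(b-a)V_{t-1}=D_t+\nu$, and subtract $\nu$:

$$
D_{t+1}=\min\{bD_t,\ aD_t\}-(1-b)\nu,\qquad D_1=(b-a)c-\nu. \tag{2}
$$

Compare this with the linear recursion

$$
L_{t+1}=aL_t-(1-b)\nu,\qquad L_1=D_1. \tag{3}
$$

*The terms $D_t$ and $L_t$ always have the same sign* (positive, zero or negative). Indeed, the minimum in (2) is $aD_t$ when $D_t\ge0$, so the two sequences coincide up to and including their first negative term. If $\nu\le0$, then (3) shows that there is no negative term. If $\nu>0$, then in either sequence a negative term $x$ is followed by a term at most $ax-(1-b)\nu$. This is again negative, because $a>0$ or $b<1$.

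Summing the geometric series in (3) gives $L_t=c(b-a)a^{t-1}-\nu m_t$, where

$$
m_t=a^{t-1}+(1-b)\frac{1-a^{t-1}}{1-a}=1-(b-a)\frac{1-a^{t-1}}{1-a}. \tag{4}
$$

The first expression is positive, again because $a>0$ or $b<1$. The second is the denominator of (1). Hence $L_t=m_t(\nu^*_{-t}-\nu)$, and so $D_t$ has the sign of $\nu^*_{-t}-\nu$. ∎

**Proof of Corollaries 2.3–2.5.** Divide the numerator and denominator of (1) by $a^{t-1}>0$. By the first expression in (4),

$$
\nu^*_{-t}=\frac{c\,(b-a)}{1+(1-b)\sum_{k=1}^{t-1}a^{-k}} .
$$

The numerator is positive, proportional to $c$, strictly increasing in $q$ and independent of $t$. The denominator is positive, independent of $c$ and nonincreasing in $q$. It is nondecreasing in $t$, and strictly increasing in $t$ if $b<1$. ∎

**Remark 2.6 (The case $p=0$).** If $p=0$ and $\beta q<1$, Proposition 2.2 applies. It gives $\nu^*_{-1}=c\beta q$ and $\nu^*_{-t}=0$ for $t\ge2$. The corollaries thus remain true with weak inequalities, but positivity in every state needs $p>0$.

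If $p=0$ and $\beta=q=1$, then (2) gives $D_1=c-\nu$ and $D_t=\min\{c-\nu,0\}$ for $t\ge2$. In every state, selecting is optimal if and only if $\nu\le c$. The index policy with constant index $c$ is therefore optimal, and $c$ is the limit of (1) as $p\downarrow0$. For $t\ge2$, resting is also optimal at every $\nu$.

**Remark 2.7 (Marginal productivity).** Formula (1) is the ratio of marginal reward to marginal work that gives the MPI its name. To see this, compare selecting with resting in state $-t$, when the item is always selected afterwards. Selecting lowers the expected discounted perishing cost from $cba^{t-1}$ to $ca^t$, and the difference is the numerator of (1). It raises the expected discounted number of selections from $bG$ to $1+aG$, where $G=(1-a^{t-1})/(1-a)$, and the difference is the denominator $m_t$. If the charge is per unit of volume, one replaces $\nu$ by $w\nu$, which divides the index by $w$.

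## 3 Numerical Illustration

Take $\beta=1$, $p=1/2$, $q=3/4$, $c=64$ and $\nu=8$. Equations (DP) and (1)–(3) give the following values.

| $t$ | $V_{t-1}$ | $D_t$ | $L_t$ | $\nu^*_{-t}$ | optimal action |
|---|---|---|---|---|---|
| 1 | 64 | 8 | 8 | 16 | select |
| 2 | 40 | 2 | 2 | 32/3 | select |
| 3 | 28 | −1 | −1 | 32/5 | rest |
| 4 | 21 | −11/4 | −5/2 | 32/9 | rest |

The sequences $D_t$ and $L_t$ first differ at $t=4$. By then both are negative, so the difference affects no decision.
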